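# Breaking Ties When Fitting a Graph to Vector Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning on Graphs, Graph Laplacians, Sparsity, Planarity

## Abstract

Daitch, Kelner and Spielman proved that any $n$ vectors in $\mathbb{R}^d$ admit a best-fitting graph with at most $(d+1)n$ edges, and a planar one when $d=2$. We give a shorter, common proof of both statements. Among the optimal Laplacians, take the lexicographically greatest. Its graph is sparse because a nonzero matrix or its negative is lexicographically positive. It has no crossings because every nonzero matrix $uu^T$ is lexicographically positive.

## 1. Introduction

Several graphs may fit a set of vectors equally well, which raises a question:

"Which of the optimal graphs should one pick?"

Daitch, Kelner and Spielman (2009) give two answers. They pick a graph with the fewest edges to prove sparsity, and a graph of maximum total degree to prove planarity. We show that a single rule serves both purposes and leaves almost nothing to calculate.

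Let $x_1,\dots,x_n\in\mathbb{R}^d$ be distinct vectors, with $n\ge2$, and let $X$ be the matrix having them as rows. A *Laplacian* is a symmetric $n\times n$ matrix $L$ with zero row sums and no positive entry off the diagonal. Its graph has an edge $\{i,j\}$ of weight $w_{i,j}=-L_{i,j}$ whenever this number is positive, so $L_{i,i}$ is the weighted degree of vertex $i$. The fit is measured by

$$f(L)=\|LX\|_F^2 .$$

A *hard graph* minimizes $f$ under the constraints $L_{i,i}\ge1$. For $\alpha>0$, an *$\alpha$-soft graph* minimizes $f$ under the constraint

$$\sum_i \max(0,\,1-L_{i,i})^2\le\alpha n .$$

In both programs the feasible set is closed and nonempty, and raising degrees preserves feasibility.

The simplest earlier proofs we know are the original ones (Daitch et al., 2009, Theorems 3.1–3.3). For sparsity, they rewrite $f$ in terms of the edge weights, count dimensions, and move the weights until an edge vanishes. For planarity, they start again from a different optimum, adjust three families of weights, and expand two sums to follow the degrees and the objective. Cheng et al. (2018, Lemma 2.1) use the three-point case of that adjustment on the line.

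Our dimension count is that of Daitch et al., and is the familiar argument behind Carathéodory's theorem. Our perturbation $uu^T$ is their weight adjustment in matrix form. It is also known in rigidity theory as the self-stress of an affine dependence; see Rote et al. (2003, Lemma 2.5), who use it in their study of non-crossing graphs. Lexicographic tie-breaking is a classical device of linear programming (Dantzig et al., 1955).

What we add is the observation that one lexicographic choice rules out both perturbations. The two extremal arguments become one lemma, and no weight has to be driven to zero. In matrix form, the two expanded sums reduce to $(uu^T)_{i,i}=u_i^2$ and $(uu^T)X=u(u^TX)$. The original sparsity proof was already brief, so most of the saving is in planarity.

In Section 2 we choose the graph and prove the lemma. In Section 3 we deduce the theorems. The proofs use no cited result.

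## 2. Choosing the graph

Fix either program. Call a matrix *lexicographically positive*, written $H\succ0$, if it is nonzero and its first nonzero entry, reading row by row, is positive. Order matrices by declaring $A$ greater than $B$ when $A-B\succ0$.

**Let $L^*$ be the greatest optimal Laplacian, and let $G$ be its graph.**

To see that $L^*$ exists, note that

$$\sum_{i<j}w_{i,j}\|x_i-x_j\|^2=\operatorname{tr}(X^TLX)\le\|X\|_F\,\|LX\|_F , \tag{1}$$

so a bound on $f$ bounds every weight. The optimal Laplacians therefore form a nonempty compact set, over which we maximize the entries one after another.

Let $Z=[\,\mathbf 1\;\;X\,]$ be the $n\times(d+1)$ matrix formed by adding a column of ones to $X$.

**Lemma 2.1.** *There is no symmetric matrix $H\succ0$ such that*

1. *$HZ=0$,*
2. *the diagonal of $H$ is nonnegative, and*
3. *every positive off-diagonal entry of $H$ lies on an edge of $G$.*

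*Proof.* Given such an $H$, conditions 1 and 3 make $L^*+\varepsilon H$ a Laplacian for small $\varepsilon>0$. It is feasible by condition 2, and it has the same value of $f$ as $L^*$ because $HX=0$. So it is optimal and greater than $L^*$, a contradiction. $\square$

## 3. Properties of the graph

Since $G$ is a hard graph or an $\alpha$-soft graph, according to the program we fixed, the next two theorems give Theorems 3.1 and 3.2 of Daitch et al. (2009).

**Theorem 3.1.** *The graph $G$ has at most $(d+1)n$ edges.*

*Proof.* Consider the symmetric matrices $H$ with one unknown $H_{i,j}=H_{j,i}$ for each edge of $G$ and zeros elsewhere, including the diagonal. The condition $HZ=0$ consists of $(d+1)n$ homogeneous linear equations. With more edges than equations there would be a nonzero solution $H$, and either $H$ or $-H$ would contradict Lemma 2.1. $\square$

**Theorem 3.2.** *If $d=2$, then $G$ is planar. Indeed, placing vertex $i$ at $x_i$ and drawing the edges straight embeds $G$ in the plane.*

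The points of a graph can be identified with the probability vectors $p\in\mathbb{R}^n$ supported on one vertex or on the two ends of an edge. The straight-line drawing is then the map $p\mapsto p^TX$, and Theorem 3.2 says that this map is injective. It is thus a special case of the following statement, which holds in every dimension and needs no general position assumption.

**Theorem 3.3.** *Let $p$ and $q$ be probability vectors, each supported on a clique of $G$. If $p^TX=q^TX$, then $p=q$.*

*Proof.* Suppose that $u=p-q$ is nonzero, and let $H=uu^T$. Since $u^TZ=0$, we have $HZ=0$. The diagonal entries of $H$ are squares. Its first nonzero entry is the square of the first nonzero entry of $u$, so $H\succ0$. If $i\ne j$ and $u_iu_j>0$, then $i$ and $j$ both lie in the support of $p$ or both lie in the support of $q$, so they are adjacent. Hence $H$ contradicts Lemma 2.1. $\square$

This completes the proof. We add three remarks on its scope.

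**Graphs of maximum total degree.** Theorem 3.3 of Daitch et al. (2009) concerns any optimal graph of maximum total degree, that is, of maximum trace. The proof above covers these graphs too, since adding $\varepsilon uu^T$ increases the trace. In each of them, disjoint cliques have disjoint convex hulls.

**Repeated vectors.** The theorems are stated for sets, but the original proof of the edge bound tolerates repetitions, and so does ours. If two equal vectors are joined by a weight above 1, lowering that weight to 1 affects neither $f$ nor feasibility. Inequality (1) bounds the weights between unequal vectors, so an optimum $L_0$ exists. The optimal Laplacians with the same diagonal as $L_0$ form a compact set, and we take $L^*$ to be its greatest element. The proof of Theorem 3.1 applies unchanged, because its matrix $H$ has zero diagonal.

**Some choice is necessary.** A hard graph in the plane need not be planar. Let $v_1,\dots,v_5$ be unit vectors forming a regular pentagon, and take the ten points $v_k$ and $2v_k$. Join each pair of inner points with weight $1/5$, and join $v_k$ to $2v_k$ with weight 1. This graph is feasible and contains $K_5$.

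For its Laplacian $L_0$, the matrix $Y=L_0X$ has row $0$ at the point $v_k$ and row $v_k$ at the point $2v_k$, so $\|Y\|_F^2=5$. Write $y_i$ for the rows of $Y$. The product $\langle y_i-y_j,\,x_i-x_j\rangle$ equals $0$ for two inner points, $\langle v_k,2v_k-v_l\rangle\ge1$ for an outer and an inner point, and $2\|v_k-v_l\|^2\ge2$ for two outer points. Hence every feasible $L$ satisfies

$$\sqrt5\,\|LX\|_F\ \ge\ \operatorname{tr}(Y^TLX)=\sum_{i<j}w_{i,j}\langle y_i-y_j,\,x_i-x_j\rangle\ \ge\sum_{i\text{ outer}}L_{i,i}\ \ge\ 5 .$$

So $f(L)\ge5=f(L_0)$, and this nonplanar graph is a hard graph.

## 4. Conclusions and Future work

One rule for breaking ties selects a hard or $\alpha$-soft graph that, in every dimension, is sparse and has its cliques embedded as simplices. Once that graph is known to exist, the proof uses only that the objective depends on $L$ through $LX$ and that raising degrees preserves feasibility. It therefore applies to other measures of fit with these two features, whenever their optima form a nonempty compact set.

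On the line, Theorem 3.3 allows only edges between consecutive points, so $G$ has at most $n-1$ edges, against the $2n$ of Theorem 3.1. We ask in which dimensions the coefficient $d+1$ is best possible.
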